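\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\my}{\mathcal{Y}}
\newcommand{\mz}{\mathcal{Z}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{\bf A short proof and a correction of the excess risk bound\\
for deep learning under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
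Kengne (2023) stated that empirical risk minimization over sparse deep neural networks learns an $s$-H\"older target on a compact subset of $\R^d$ from $\psi$-weakly dependent data at the rate $n^{-1/\alpha}$, for every $\alpha>2+d/s$.
We give a short, self-contained proof of this bound, including the approximation theorem behind it. No concentration inequality for dependent variables is used, and the second term of the original bound disappears.
We require the dependence coefficients to be $O(e^{-A\log^2 r})$ for every $A$, whereas the original statement asks only for polynomial decay.
A correction of this kind cannot be avoided: we show that the rate can fail with coefficients $O(e^{-\log^{\kappa}r})$, for any $\kappa<2$.

\section{Introduction}
Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a stationary process in $\mz=\mx\times\my\subset\R^d\times\R$, observed at the times $1,\dots,n$. Given a loss $\ell:\R\times\my\to[0,\infty)$, the risk and the empirical risk of a predictor $h$ are
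\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t).
\]
The predictors are deep neural networks (DNNs)
\[
h_\theta=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1 .
\]
Here the $A_k$ are affine maps, $\theta$ lists their coefficients, and the activation $\sigma:\R\to\R$ acts on each coordinate. The depth is $L$, and the width is the largest dimension of a hidden layer. We write $\mh_\sigma(L,N,S,B)$ for the networks of depth at most $L$ and width at most $N$ that have at most $S$ nonzero parameters, all in $[-B,B]$. Those which are bounded by $F$ on $\mx$ form $\mh_\sigma(L,N,S,B,F)$.

\medskip

The main result of Kengne \cite[Theorem 4.1]{K} bounds the excess risk of the minimizer of $\widehat R_n$ over such a class. Its first ingredient is an approximation theorem, deduced there from the constructions of Schmidt-Hieber \cite{SH19,SH20} and of Ohn and Kim \cite{OK}. Our first contribution is the following.
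\begin{itemize}
\item[(i)] A direct proof of this theorem. It reduces everything to the two functions $|x|$ and $x^2$. A second difference of $\sigma$ yields one of them, and a one-line iteration yields the other.
\end{itemize}
The building blocks are known. Localized Taylor polynomials and the iteration for $x^2$ come from Yarotsky \cite{Y}; see also \cite{SH20}. Finite differences of $\sigma$, and the trade-off between the two types of activation, appear in \cite{OK}. The iteration for $|x|$ is the classical Newton--Schulz iteration; see \cite{Yeon} for Newton-type approximations of $|x|$ by composite polynomials.

\medskip

The second ingredient in \cite{K} is the generalization bound of \cite[Theorem 4.3]{KW23}, which rests on an exponential inequality for weakly dependent sums and on a moment inequality from \cite{HS}. Later works assume a much faster decay of the dependence coefficients \cite{KW24}, take a Bernstein-type inequality as a hypothesis \cite{KW25}, or treat $\tau$-mixing \cite{HLMH} or physical dependence \cite{BKL}. Our other contributions are the following.
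\begin{itemize}
\item[(ii)] A proof of the excess risk bound directly from the covariance inequality that defines weak dependence (Theorem \ref{thm_main}). The network class and the range of $\alpha$ are those of \cite{K}, but the dependence assumption is stronger.
\item[(iii)] A counterexample to the rate under the dependence assumption of \cite{K} (Theorem \ref{thm_counter}). It also shows that the exponent in our decay condition is optimal.
\end{itemize}
Thus we do not prove the rate under polynomial decay, because it is false there. Remark \ref{rmk} explains exactly what remains of the printed statement.

The closest precedent for (ii) is the work of Ab\'el\`es, Clerico and Neu \cite{ACN}, who build on \cite{LN} and bound generalization errors by exponential weights with a delay. They assume an almost sure bound on conditional expectations, which $\psi$-weak dependence does not provide. What we add is that the weights are Lipschitz functions of the past, and that all the losses can be expanded in one small dictionary. Covariances are then enough.

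\medskip

Section 2 fixes the notations and assumptions. Sections 3 and 4 state the results on approximation and on the excess risk. All three theorems are proved in Section 5.

\section{Notations and assumptions}
\subsection{Some notations}
We use the maximum norm $\|\cdot\|$ on $\R^k$, and the distance $\sum_i\|z_i-z_i'\|$ on $\mz^u$. The Lipschitz constant of $g$ is $\lip(g)$, and its $k$-th iterate is $g^{\circ k}$. We set $\|h\|_\infty=\sup_{x\in\mx}\|h(x)\|$, $\|\mx\|=\sup_{x\in\mx}\|x\|$, $x_+=\max(x,0)$ and $\log_+x=\max(1,\log x)$.

For bounded $\mx$, $\delta\in(0,1]$ and $v\in\delta\Z^d$, consider the hat function
\[
\phi_v(x)=\prod_{i=1}^d\big(1-|x_i-v_i|/\delta\big)_+ ,
\]
which is $(d/\delta)$-Lipschitz. Let $V_\delta$ be the set of those $v$ for which $\phi_v(x_v)>0$ at some point $x_v\in\mx$, and fix these points. For $x\in\mx$,
\begin{equation}\label{hat}
|V_\delta|=O(\delta^{-d}),\qquad \sum_{v\in V_\delta}\phi_v(x)=1,\qquad \phi_v(x)>0\ \Rightarrow\ \|x-x_v\|\le2\delta .
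\end{equation}

\subsection{Some assumptions and weak dependence}
The assumptions are numbered as in \cite{K}.
\begin{itemize}
\item[(\textbf{A1})] $\mx$ is compact.
\item[(\textbf{A2})] $\ell$ is $\mk_\ell$-Lipschitz on $\R\times\my$.
\end{itemize}

\begin{Def}[\cite{DL}, in the form used in \cite{K}]\label{def_wd}
Let $\epsilon(r)$ decrease to $0$. The process is \emph{$(\psi,\epsilon)$-weakly dependent} if
\[
\big|\cov\big(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|
\le\psi\big(\lip(g_1),\lip(g_2),u,v\big)\,\epsilon(r)
\]
for all bounded $1$-Lipschitz $g_1,g_2$ and all $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$.
\end{Def}

Put $\Psi(n)=\sup\{\psi(a,b,u,1):a,b\le1,\ u\le n\}$. The assumption of \cite{K} and our replacement for it are as follows.
\begin{itemize}
\item[(\textbf{A3})] The process is ergodic and $(\psi,\epsilon)$-weakly dependent, with $\epsilon(r)=O(r^{-\gamma})$ for some $\gamma>3$.
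\item[(\textbf{A3}$'$)] The process is $(\psi,\epsilon)$-weakly dependent, $\Psi$ grows at most polynomially, and $\epsilon(r)=O(e^{-A\log^2r})$ for every $A>0$.
\end{itemize}
The $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence conditions correspond to $\psi=vb$, $ua+vb$, $uvab$ and $ua+vb+uvab$. In all four cases $\Psi(n)\le2n+1$, so (A3$'$) holds for any geometric or stretched exponential decay. Our upper bound uses only test functions with values in $[0,1]$. It therefore also holds under the usual convention that $|g_1|,|g_2|\le1$.

\section{H\"older smooth functions approximation by DNNs}
On a general compact set, we understand H\"older smoothness in the Taylor sense, following \cite{SH19}. A map $h:\mx\to\R^{d'}$ belongs to $\mathcal C^{s,\mk}(\mx)$ if for each $a\in\mx$ there is a polynomial map $P_a$, of degree at most $s$ and with coefficients bounded by $\mk$, such that
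\[
\|h(x)-P_a(x)\|\le\mk\|x-a\|^s\qquad(x\in\mx).
\]
This is the property on which the proof in \cite{K} relies. By Taylor's formula it holds, up to the value of $\mk$, whenever $h$ has finite $s$-H\"older norm on a convex set containing $\mx$.

\begin{Def}[\cite{OK}]
A continuous function $\sigma$ is \emph{piecewise linear} if it has finitely many affine pieces and at least one break point. It is \emph{locally quadratic} if it is $C^3$ near some $t$ with $\sigma'(t)\ne0$ and $\sigma''(t)\ne0$.
\end{Def}
\begin{itemize}
\item[(\textbf{A4})] $\sigma$ is Lipschitz. Either it is piecewise linear, or it is locally quadratic and equals the identity on a segment of positive length.
\end{itemize}

\begin{thm}\label{thm_approx}
Under (A1) and (A4), there is $C=C(d,d',s,\mk,\|\mx\|,\sigma)$ with the following property. For all $h\in\mathcal C^{s,\mk}(\mx)$ and $\ve\in(0,1]$, some network
\[
h_\ve\in\mh_\sigma\big(C\log_+(1/\ve),\ C\ve^{-d/s},\ C\ve^{-d/s}\log_+(1/\ve),\ C\ve^{-1-2d/s}\big)
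\]
satisfies $\|h-h_\ve\|_\infty\le\ve$.
\end{thm}
This is \cite[Theorem 3.2]{K}, with the exponent $4(d/s+1)$ of the parameter bound lowered to $1+2d/s$.

\section{Excess risk bound}
One more assumption concerns the target.
\begin{itemize}
\item[(\textbf{A5})] Some $h^*\in\mathcal C^{s,\mk}(\mx)$ minimizes $R$ among the measurable maps $\mx\to\my$.
\end{itemize}
Fix $\alpha>2+d/s$. As in \cite{K}, let $\widehat h_n$ be a (measurable) minimizer of $\widehat R_n$ over $\mh_n=\mh_\sigma(L_n,N_n,S_n,B_n,F_n)$, where
\[
L_n=\frac{L_0}\alpha\log n,\quad N_n=N_0n^{d/(s\alpha)},\quad S_n=\frac{S_0}\alpha n^{d/(s\alpha)}\log n,\quad B_n=n^{4(d/s+1)/\alpha}.
\]
Set $M_n=\max\big(1,\sup_{h\in\mh_n}\sup_{(x,y)\in\mz}\ell(h(x),y)\big)$.

\begin{thm}\label{thm_main}
Assume (A1), (A2), (A3$'$), (A4) and (A5). Let $L_0,N_0,S_0$ exceed a constant that depends only on $d,s,\mk,\|\mx\|,\sigma$, and let $\eta\in(0,1)$. There is $n_0$ such that, for all $n\ge n_0$ and all $F_n\ge\|h^*\|_\infty$ with $M_n<\infty$,
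\begin{equation}\label{main}
R(\widehat h_n)-R(h^*)\le\frac{2M_n+\mk_\ell}{n^{1/\alpha}}
\qquad\text{with probability at least }1-\eta .
\end{equation}
\end{thm}

The bound stated in \cite{K}, under (A3), is
\begin{equation}\label{printed}
R(\widehat h_n)-R(h^*)\le\frac{2M_n+\mk_\ell}{n^{1/\alpha}}+\Big(\frac{\log(2C_1\log n/\eta)}{C_{n,2}}\Big)^{1/2},
\qquad
\frac1{C_{n,2}}=\frac{C_{n,1}}n+\frac{(2M_n)^\nu\log n}{n^{9/4-\nu}\,C_{n,1}} .
\end{equation}
Here $\nu\in(0,1)$, $C_1$ is a constant, and $C_{n,1}$ is a positive number specified only by the requirement
\[
\sup_{h\in\mh_n}\var\,\widehat R_n(h)\le C_{n,1}/n .
\]
We call such a number \emph{admissible}. The rate $n^{-1/\alpha}$ is asserted in \cite[Remark 4.2]{K}.

\begin{thm}\label{thm_counter}
Let $\mx=[0,2]$, $\my=[-1,1]$, $\ell(u,y)=\min((u-y)^2,4)$, $\sigma(x)=x_+$ and $F_n=1$. Let $s>0$, $\alpha>2+1/s$ and $\kappa\in(1,2)$. There are exponents $0<\beta<\beta'<1/\alpha$ and a stationary ergodic process with $h^*=0$ such that, for all $L_0,N_0,S_0>0$:
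\begin{itemize}
\item[(a)] the process is $(\psi,\epsilon)$-weakly dependent with $\psi=uvab$ and $\epsilon(r)=O(e^{-\log^\kappa r})$, so (A1)--(A5) hold;
\item[(b)] for large $n$, the smallest admissible $C_{n,1}$ satisfies $4\le C_{n,1}=O(n^{1-2\beta'})$;
\item[(c)] with probability tending to one, every minimizer $\widehat h_n$ satisfies $R(\widehat h_n)-R(h^*)\ge n^{-\beta}$.
\end{itemize}
\end{thm}

\begin{rmrk}\label{rmk}
The status of \eqref{printed} is as follows.
\begin{enumerate}
\item Under the assumptions of Theorem \ref{thm_main}, it holds for every $C_{n,1}>0$, since its second term can be dropped.
\item Under (A3), it is false for the smallest admissible $C_{n,1}$, and the rate $n^{-1/\alpha}$ is false too. Indeed, in Theorem \ref{thm_counter} its right-hand side is $O(n^{-\beta'}\sqrt{\log\log n})=o(n^{-\beta})$. The gap in \cite{K} is that the sample size required in \cite[Theorem 4.3]{KW23} depends on the variance constant of the class, and $C_{n,1}$ may grow with $n$.
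\item If one only asks for \emph{some} admissible $C_{n,1}$, then \eqref{printed} is true for every process but carries no information. Take $C_{n,1}=nM_n^2$, $C_1=1$ and $n\ge4$: the second term is then at least $M_n\ge R(\widehat h_n)$.
\item The condition $F_n\ge\|h^*\|_\infty$ is absent from \cite{K}, but it is needed. If $Y_t\equiv1$, $\ell(u,y)=\min(|u-y|,1)$ and $F_n=1/2$, the excess risk is at least $1/2$. The later paper \cite{KW24} assumes $F_n>\mk$ in its first theorem.
\end{enumerate}
\end{rmrk}

\section{Proofs of the main results}
\subsection{Proof of Theorem \ref{thm_approx}}
Call a map between Euclidean spaces \emph{cheap} if, for every bounded set and every $a\ge1$, it can be approximated on that set within $O(\ve^a)$, as $\ve\to0$, by networks of width $O(1)$, depth $O(\log(1/\ve))$ and parameters $O(1/\ve)$.

\begin{lem}\label{lem_cheap}
Every map obtained from affine maps, $|x|$ and $x^2$ by finitely many compositions and juxtapositions is cheap.
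\end{lem}
Such maps include $x_+=(x+|x|)/2$ and $xy=((x+y)^2-(x-y)^2)/4$.

\begin{proof}
By (A4), $\sigma$ is affine with a slope $m\ne0$ near some $t_0$. On a bounded set we therefore have $x=(\sigma(t_0+cx)-\sigma(t_0))/(mc)$ for a small fixed $c$; call this an identity layer. Networks with bounded outputs can be composed through an identity layer, or padded with identity layers and placed side by side. Their parameters remain $O(1/\ve)$. Since all our maps are locally Lipschitz, it suffices to treat $|x|$ and $x^2$, and by homogeneity only on $[-1,1]$. Put
\[
\Delta_c(x)=\sigma(t+cx)+\sigma(t-cx)-2\sigma(t).
\]

\emph{Piecewise linear $\sigma$.} If $t$ is a break point and $c$ is small and fixed, $\Delta_c(x)$ is a nonzero multiple of $|x|$. The map $T(x)=2|x|-1$ preserves $[-1,1]$, and $x^2=|x|-\frac14+\frac14T(x)^2$. Hence
\[
x^2=\sum_{i=0}^{k-1}4^{-i}\big(|T^{\circ i}(x)|-\tfrac14\big)+O(4^{-k}).
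\]
The sum is computed by $k$ layers of three neurons with bounded parameters: two neurons for the absolute value and one for the partial sum. Take $k=\lceil a\log_4(1/\ve)\rceil$.

\emph{Locally quadratic $\sigma$.} By Taylor's formula, $\Delta_c(x)/(\sigma''(t)c^2)=x^2+O(c)$ on bounded sets. Take $c=\ve^b$ with $b$ a fixed positive integer. Divide by $c^2$ through $2b$ multiplications by $1/\ve$, separated by identity layers; the intermediate values stay bounded. Thus $x^2$, and hence any polynomial, is approximated within $O(\ve^b)$ by a network of constant size with parameters $O(1/\ve)$.

The odd polynomial $p(u)=u(3-u^2)/2$ preserves $[0,1]$, where
$1-p(u)=(1-u)^2(1+u/2)\le(1-u)^{3/2}$. Hence, for $|x|\le1$,
\[
0\le|x|-x\,p^{\circ k}(x)\le|x|(1-|x|)^{(3/2)^k}\le(2/3)^k .
\]
Take $k=\lceil a\log_{3/2}(1/\ve)\rceil$, and replace $p$ and the final product by their networks. As $p$ is $5$-Lipschitz on $[-2,2]$, the iterates change by $O(5^k\ve^b)$. For $b$ large this is $O(\ve^a)$, and in particular the iterates stay in $[-2,2]$.
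\end{proof}

Now let $\delta=\ve^{1/s}$. By \eqref{hat},
\[
\Big\|h-\sum_{v\in V_\delta}\phi_vP_{x_v}\Big\|_\infty\le\mk(2\delta)^s=O(\ve).
\]
We have $\phi_v(x)P_{x_v}(x)=\delta^{-d}G(x,v,\delta,c)$, where $c$ lists the coefficients of $P_{x_v}$ and
\[
G(x,v,\delta,c)=\prod_{i=1}^d\big(\delta-|x_i-v_i|\big)_+\ \sum_{|\beta|\le s}c_\beta x^\beta .
\]
The single map $G$ is cheap by Lemma \ref{lem_cheap}, and its arguments stay in a fixed bounded set. Approximate it with $a=1+2d/s$. For each $v\in V_\delta$, take a copy of this network and absorb $(v,\delta,c)$ into its first biases. Place the copies side by side and add their outputs with weight $\delta^{-d}$.

The resulting network has depth $O(\log(1/\ve))$ and width $O(\delta^{-d})$. It has $O(\delta^{-d}\log(1/\ve))$ nonzero parameters, each $O(\delta^{-2d}/\ve)$. Its error is $O(\ve+\delta^{-2d}\ve^a)=O(\ve)$. Replacing $\ve$ by a small constant multiple of $\ve$ proves the theorem. \qed

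\subsection{Proof of Theorem \ref{thm_main}}
Weak dependence enters only through the next lemma.

\begin{lem}\label{lem_max}
Let $g_1,\dots,g_J:\mz\to[0,1]$ be $D$-Lipschitz, with $D\ge1$. Let $\mg$ be a family of functions $\mz\to[0,1]$, each of the form $f=\sum_{j\in I_f}g_j$. If $(Z_t)$ is stationary and $(\psi,\epsilon)$-weakly dependent, then for every integer $q\ge1$ and every $\lambda\in(0,1]$,
\[
\E\max_{f\in\mg}\frac1n\sum_{t=1}^n\big(\E f(Z_0)-f(Z_t)\big)\le\frac{q\log|\mg|}{\lambda n}+\lambda+(JD)^2\Psi(n)\epsilon(q).
\]
\end{lem}

\begin{proof}
Write $\bar f=\E f(Z_0)-f$. For $1\le t\le n$, define probability weights on $\mg$ by
\[
w_t(f)\propto\exp\big(\lambda\bar f(Z_{t-q})+\lambda\bar f(Z_{t-2q})+\cdots\big),
\]
where only positive times appear. Let $T$ be a residue class modulo $q$ in $\{1,\dots,n\}$. By telescoping, and then by $e^x\le1+x+x^2$ on $[-1,1]$ and $\log(1+x)\le x$,
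\begin{align*}
\lambda\max_f\sum_{t\in T}\bar f(Z_t)-\log|\mg|
&\le\log\Big(\frac1{|\mg|}\sum_fe^{\lambda\sum_{t\in T}\bar f(Z_t)}\Big)
=\sum_{t\in T}\log\sum_fw_t(f)e^{\lambda\bar f(Z_t)}\\
&\le\lambda^2|T|+\lambda\sum_{t\in T}\sum_fw_t(f)\bar f(Z_t).
\end{align*}
Sum over the classes and divide by $\lambda n$. It remains to bound
\[
\E\sum_fw_t(f)\bar f(Z_t)=-\sum_{j=1}^J\cov\big(\pi_j,g_j(Z_t)\big),\qquad\text{where }\pi_j=\sum_{f:\,j\in I_f}w_t(f)\in[0,1].
\]
The derivative of $\pi_j$ with respect to the exponent attached to $f$ is $w_t(f)(\mathbf 1_{j\in I_f}-\pi_j)$. The absolute values of these derivatives sum to at most $1$, and each $f$ is $JD$-Lipschitz. So $\pi_j$ is a $JD$-Lipschitz function of $(Z_{t-q},Z_{t-2q},\dots)$. Definition \ref{def_wd}, applied to $\pi_j/(JD)$ and $g_j/D$, bounds each of the $J$ covariances by $JD^2\Psi(n)\epsilon(q)$.
\end{proof}

Below, $n$ is large and $C$ denotes constants that depend on neither $n$ nor $F_n$.

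\medskip
\noindent\emph{(1) Approximation error.}
Apply Theorem \ref{thm_approx} to $h^*$ with $\ve=n^{-1/\alpha}/2$. The network obtained is bounded by $F_n+\ve$ on $\mx$. Multiplying its output by $F_n/(F_n+\ve)$ changes it by at most $\ve$ and puts it in $\mh_n$. By (A2),
\begin{equation}\label{app}
\inf_{h\in\mh_n}R(h)-R(h^*)\le\mk_\ell\,n^{-1/\alpha}.
\end{equation}

\noindent\emph{(2) Discretization.}
Pad all hidden layers with zero parameters to width $\lfloor N_n\rfloor$. Consider inputs $x,x'\in\mx$ and parameter vectors $\theta,\theta'$ of the same depth, bounded by $B_n$. Let $a_k$ be one plus the larger norm of the two outputs of layer $k$, and let $e_k$ be the norm of their difference. With $Q=CN_nB_n$, we have $a_{k+1}\le Qa_k$ and $e_{k+1}\le Q(e_k+a_k\|\theta-\theta'\|)$. Both the depth and $\log Q$ are $O(\log n)$, so
\begin{equation}\label{lip}
|h_\theta(x)|\le\Lambda,\qquad|h_\theta(x)-h_{\theta'}(x')|\le\Lambda\big(\|x-x'\|+\|\theta-\theta'\|\big),\qquad\Lambda=e^{C\log^2n}.
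\end{equation}
Set $\delta=1/(n\Lambda)$ and take as dictionary the functions
\[
g_{v,u}(x,y)=\phi_v(x)\min\big(\ell(u,y)/M_n,1\big),\qquad v\in V_\delta,\quad u\in n^{-1}\Z\cap[-\Lambda,\Lambda].
\]
Their number $J$ and their Lipschitz bound $D=d/\delta+\mk_\ell$ are both at most $e^{C\log^2n}$.

Given $h=h_\theta\in\mh_n$, round the entries of $\theta$ towards zero to multiples of $\delta$, and call the result $\theta'$. Then round $h_{\theta'}(x_v)$ towards zero to $u_v\in n^{-1}\Z$. By \eqref{hat} and \eqref{lip}, $|u_v-h(x)|\le4/n$ whenever $x\in\mx$ and $\phi_v(x)>0$. So $f_h=\sum_vg_{v,u_v}$ takes values in $[0,1]$ and, because $\ell(h(x),y)\le M_n$,
\begin{equation}\label{disc}
|M_nf_h(x,y)-\ell(h(x),y)|\le4\mk_\ell/n\qquad\text{on }\mz .
\end{equation}
The function $f_h$ is determined by $\theta'$, that is, by a depth and at most $S_n$ pairs (position, value). There are at most $e^{C\log^2n}$ such pairs. Hence $\mg=\{f_h:h\in\mh_n\}$ satisfies
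\[
\log|\mg|\le CS_n\log^2n\le Cn^{d/(s\alpha)}\log^3n .
\]

\noindent\emph{(3) Estimation error.}
Define $\tau>0$ by $4\tau=1-(2+d/s)/\alpha$. Lemma \ref{lem_max} with $q=\lceil n^\tau\rceil$ and $\lambda=n^{-1/\alpha-\tau}$, together with \eqref{disc} and (A3$'$), gives
\begin{align*}
\E\sup_{\mh_n}(R-\widehat R_n)
&\le\frac{8\mk_\ell}n+M_n\Big(Cn^{-1/\alpha-2\tau}\log^3n+n^{-1/\alpha-\tau}+e^{C\log^2n}\epsilon(q)\Big)\\
&\le CM_nn^{-1/\alpha-\tau}.
\end{align*}
For each fixed $h\in\mh_n$, the definition of $\widehat h_n$ gives
\[
R(\widehat h_n)-R(h)\le\sup_{\mh_n}(R-\widehat R_n)+\big(\widehat R_n(h)-R(h)\big),
\]
and the last term has mean zero. The nonnegative variable $R(\widehat h_n)-\inf_{\mh_n}R$ therefore has mean at most $CM_nn^{-1/\alpha-\tau}$. By Markov's inequality, it exceeds $2M_nn^{-1/\alpha}$ with probability at most $Cn^{-\tau}$, which is below $\eta$ for large $n$. Adding \eqref{app} proves \eqref{main}. \qed

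\subsection{Proof of Theorem \ref{thm_counter}}
We hide the label in a tiny displacement of the input, using a code that changes very slowly. Lipschitz test functions hardly see the displacement, but the networks can read it.

Let $b=s\alpha+1$ and $A>\max(4b+2,\,b\alpha+2)$. We can then choose
\[
\frac b{A-2}<\beta<\beta'<\min\Big(\frac1\alpha,\frac{2b+1}{2A}\Big).
\]
Take the following objects, all independent:
\begin{itemize}
\item i.i.d.\ indices $J_t\ge1$ with $\mathbb P(J_t=j)=p_j\propto j^{-b-1}$;
\item i.i.d.\ uniform signs $Y_t$;
\item for each $j\ge1$, a stationary chain of signs $W_t(j)$ which at each time is replaced by a fresh uniform sign with probability $j^{-A}$, and is otherwise unchanged.
\end{itemize}
Set
\[
X_t=\frac1{J_t}+\delta_{J_t}Y_tW_t(J_t),\qquad\delta_j=\frac{e^{-(2A\log j)^\kappa}}{8j^2}.
\]
The $2k$ points $1/j\pm\delta_j$, $j\le k$, lie in $[0,2]$ and are at least $2\delta_k$ apart. The process $(Z_t)$ is a stationary function of an i.i.d.\ sequence, hence ergodic. Since $Y_0$ is independent of $X_0$,
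\begin{equation}\label{risk}
R(h)=1+\E\,h(X_0)^2\qquad\text{whenever }|h|\le1 .
\end{equation}
In particular $h^*=0$.

\medskip
\noindent\emph{(a)}
Replace $(W_0(j))_j$ by an independent copy and keep all later innovations. This gives a copy $(Z'_t)_{t\ge1}$ of $(Z_t)_{t\ge1}$ that is independent of $(Z_t)_{t\le0}$. The two versions of a chain agree after its first replacement. So, for $t\ge r$,
\[
\E\|Z_t-Z_t'\|\le2\sup_j\delta_je^{-r/j^A}\le e^{-\sqrt r}+e^{-\log^\kappa r}=:\epsilon(r)/2,
\]
by considering $j^A\le\sqrt r$ and $j^A>\sqrt r$ separately. In Definition \ref{def_wd} we may take $s_u=0$. The covariance is then $\E[(g_1-\E g_1)(g_2(Z)-g_2(Z'))]$, and $|g_1-\E g_1|\le2u\,\lip(g_1)$. It is therefore at most $uv\,\lip(g_1)\lip(g_2)\,\epsilon(r)$ in absolute value.

\medskip
\noindent\emph{(b)}
The network $h\equiv1$ has $\var\,\widehat R_n(h)=4/n$, which gives the lower bound. Now let $|h|\le1$. Given all the chains, the $Z_t$ are independent, and the conditional mean of $\ell(h(X_t),Y_t)$ is
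\[
R(h)-\sum_jp_j\big(h(1/j+\delta_j)-h(1/j-\delta_j)\big)W_t(j).
\]
The chains are independent, and $\cov(W_0(j),W_t(j))=(1-j^{-A})^{|t|}$. The law of total variance gives
\[
\var\,\widehat R_n(h)\le\frac4n+4\sum_jp_j^2\min\Big(1,\frac{2j^A}n\Big)=O\big(n^{-(2b+1)/A}\big)=O(n^{-2\beta'}).
\]

\noindent\emph{(c)}
Let $k=\lceil n^{1/b}\log n\rceil$ and $m=\lceil n^{1/(A-2)}\rceil$. We first show that, for large $n$, the class $\mh_n$ realizes any values in $[-1,1]$ at the points $1/j\pm\delta_j$, $j\le k$. The piecewise linear interpolant, extended by constants, is bounded by $1$. It is a constant plus a combination of $2k$ functions $(x-x_i)_+$, with coefficients bounded by $2/\delta_k=\exp(O(\log^\kappa n))$. Pass each $(x-x_i)_+$ through $O(\log^{\kappa-1}n)$ further neurons of weight $B_n$; the output weights can then be taken in $[-1,1]$. This network has depth $o(\log n)$, width $2k=o(n^{1/(s\alpha)})$ and $o(k\log n)$ nonzero parameters, so it belongs to $\mh_n$.

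Next, the following three events have probability tending to one.
\begin{itemize}
\item $J_1,\dots,J_n\le k$. This fails with probability $O(nk^{-b})$.
\item No chain with $m\le j\le2m$ changes during the times $1,\dots,n$. This fails with probability $O(nm^{1-A})=O(1/m)$.
\item Each pair $(j,\pm1)$ with $m\le j\le2m$ occurs as some $(J_t,Y_t)$, $1\le t\le n$. This fails with probability $O(me^{-np_{2m}/2})$, which tends to zero since $A-2>b+1$.
\end{itemize}
On the first event, the interpolation property forces every minimizer $\widehat h_n$ to equal the average label at each observed input. On the other two, each point $1/j\pm\delta_j$ with $m\le j\le2m$ is observed, always with the same label. Hence $|\widehat h_n|=1$ at these points. By \eqref{risk}, for some $c>0$ and all large $n$,
\[
R(\widehat h_n)-R(h^*)\ge\sum_{j=m}^{2m}p_j\ge c\,n^{-b/(A-2)}\ge n^{-\beta}.
\]
This proves (c). \qed

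\end{document}
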